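\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{leftmargin=2em,topsep=4pt,itemsep=1pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}

\title{An almost sure stability theorem for single leader multi-follower games with direct preference maps, and its sharp H\"older exponent}
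\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the solutions of a single leader multi-follower game (SLMFG) survive small errors in the followers' preferences for almost every game, in the sense of prevalence.
The leader acts in a compact metric space and the followers act in polytopes of total dimension~$n\ge2$.
Their preferences, which need not be transitive, are given by a target map that is $s$-H\"older in the followers' actions, where $0\le s<1$.
We prove that almost every such game is stable, for every action set of the leader, if and only if either $n=2$ and $s>0$, or $n\ge3$ and $s\ge1-1/n$.
For $n\ge3$ and $0<s<1-1/n$, the optimal value is discontinuous on a nonempty open set of games as soon as the leader has an isolated action.
For merely continuous target maps, stability is generic in the sense of Baire but is never almost sure.
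With a single action for the leader, this determines the exponents $s\in[0,1)$ for which Fort's generic stability theorem holds almost surely.
\end{abstract}

\section{Introduction}

In a \emph{single leader multi-follower game} (briefly, \emph{SLMFG}), one player commits to an action and the others answer with an equilibrium of the game that this action induces; see~\cite{AS} for a survey.
Chummongkhon, Kumam and Chaipunya~\cite{CKC} studied the case where the followers have preference maps in place of criterion functions.
They equipped a class of constraint-preference profiles with a complete uniform metric, and derived the existence of solutions from the upper semicontinuity of the response map.
Upper semicontinuity is only one half of stability.
It does not prevent the equilibrium on which the leader relies from vanishing under an arbitrarily small error in the model.

The usual remedy goes back to Fort~\cite{Fort}: outside a set of first Baire category, all equilibria are stable.
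This has been proved for many classes of games~\cite{WJ,Yu,CN}, and recently for the lower level of multi-criteria SLMFGs~\cite{DKC}.
However, a set of first category may have full measure, so these theorems do not say that instability is unlikely.
The notion of ``almost every'' suited to function spaces is \emph{prevalence}~\cite{Chr,HSY,AZ}.
For smooth data, prevalence of regularity comes from Sard's theorem (see~\cite{JHHZ} for bilevel programs).
Preference maps need not be differentiable, and then Sard's theorem is not available.

This paper determines how much regularity makes stability almost sure.
The setting is as follows.
The leader has a nonempty compact metric action space~$X$.
Each of finitely many followers~$\nu$ has a polytope $Y_\nu\subset\R^{n_\nu}$ with nonempty interior, and we put $Y:=\prod_\nu Y_\nu$ and $n:=\sum_\nu n_\nu\ge2$.
A \emph{signal} $\psi=(K,a)$ consists of continuous constraint maps $K_\nu:X\times Y_{-\nu}\multimap Y_\nu$ with nonempty compact convex values, and a continuous \emph{target map} $a=(a_\nu)_\nu:X\times Y\to\R^n$.
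The preference map of follower~$\nu$ is
\[
P_\nu(x,y):=\{z\in Y_\nu \mid |z-a_\nu(x,y)|<|y_\nu-a_\nu(x,y)|\}.
\]
For a continuous objective $F:X\times Y\to\R$, the leader solves
\begin{equation}\label{eq:SLMFG}
\left\{
\begin{aligned}
\min_{x,y}\quad &F(x,y)\\
\text{s.t.}\quad &x\in X\\
&\forall\nu:\quad y_\nu\in K_\nu(x,y_{-\nu}),\quad K_\nu(x,y_{-\nu})\cap P_\nu(x,y)=\emptyset .
\end{aligned}\right.
\end{equation}
We write $\Gamma(\psi)$ for the feasible set and $\val(\psi,F)$ for the optimal value.

If $a_\nu$ does not depend on~$y_\nu$, follower~$\nu$ minimizes a quadratic criterion.
In general the target moves with the status quo, and the preference need not be transitive.
Target maps also reproduce the equilibria of every abstract economy in the sense of Shafer and Sonnenschein~\cite{SS}, that is, with $K_\nu$ as above and any irreflexive convex-valued~$P_\nu$ with an open graph.
Indeed, take a continuous selection~$z_\nu$ of $K_\nu\cap P_\nu$ on the open set where this map is nonempty, and a continuous $t_\nu:X\times Y\to[0,1]$ that is positive exactly on this set.
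Then $a_\nu:=(1-t_\nu)\Pi_{K_\nu}(y_\nu)+t_\nu z_\nu$, where $\Pi$ is the metric projection, has the same equilibria under the constraints~$Y_\nu$.

Signals are compared through
\[
\rho(\psi,\psi'):=\sum_\nu\Big[\sup d_H(K_\nu,K'_\nu)+\sup|a_\nu-a'_\nu|\Big],
\]
where $d_H$ is the Hausdorff distance.
Up to a factor~$2$, this is the metric of~\cite{CKC} applied to the constraint maps and to the closed balls that define the preferences.
We identify a target map~$a$ with the signal $((Y_\nu)_\nu,a)$.
We call~$a$ \emph{stable} if $d_H(\Gamma(\psi^j),\Gamma(a))\to0$ for all signals~$\psi^j$ with $\rho(\psi^j,a)\to0$.
This is equivalent to the continuity of $\val(\cdot,F)$ at~$a$ for every~$F$ (Lemma~\ref{lem:value}).

Our main result, Theorem~\ref{thm:main}, concerns target maps that are $s$-H\"older in~$y$, where $0\le s<1$ and $s=0$ stands for continuity.
\begin{itemize}[label=$\circ$]
\item If $n=2$ and $s>0$, or if $n\ge3$ and $s\ge1-1/n$, then one fixed random perturbation, of arbitrarily small H\"older norm, makes every such target map stable with probability one, whatever~$X$ is.
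\item If $n\ge3$, $0<s<1-1/n$ and $X$ has an isolated point, then the unstable target maps contain a ball of the H\"older space.
\item If $s=0$, then for every~$X$ and every random perturbation, some target map is left unstable with probability arbitrarily close to one.
\end{itemize}
The exponent $1-1/n$ is the one below which the equilibrium set has room to contain curves.
Below it, we join nearby equilibria by curves, in a way that survives every small H\"older perturbation, so that all local indices vanish.
Such curves cannot be kept apart in the plane, which is why $n=2$ is exceptional.

The closest results we know are those of Balka, Darji and Elekes~\cite{BDE} on the fibers of prevalent continuous maps, and those of Antunovi\'c, Burdzy, Peres and Ruscher~\cite{ABPR} on isolated zeros of Brownian motion with drift.
They concern the size of level sets and not their stability.
Our example for $s=0$ adapts their use of Cantor-type drifts, together with the tree-like maps of Kaufman~\cite{Kau}.
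Our example for $s>0$ is a quantitative and perturbation-proof relative of Walsh's monotone maps~\cite{Wal}, with the packing count of Kolmogorov and Barzdin~\cite{KB}.
The endpoint $s=1-1/n$ uses the principle that curves without straight pieces have dimension larger than one~\cite{BJ,AB}.

\section{Preliminaries}

This section collects the facts from topology and probability that are needed later.

For $0<s<1$ we write $[g]_s$ for the H\"older seminorm of a map~$g$, and $\|g\|_s:=\|g\|_\infty+[g]_s$.
A map in~$C^s$ on a subset of~$\R^n$ extends to~$\R^n$ with a comparable norm.
Let $E^0:=C(X\times Y,\R^n)$, and for $0<s<1$ let $E^s$ be the Banach space of those $a\in E^0$ with
\[
\|a\|_{E^s}:=\sup_{x\in X}\|a(x,\cdot)\|_s<\infty .
\]
A Borel subset~$A$ of a Banach space is \emph{prevalent} if there is a random vector~$W$ with compactly supported law such that $a+W\in A$ almost surely for every~$a$.
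A prevalent set meets every nonempty open set.

A continuous surjection between compact metric spaces is \emph{monotone} if its fibers are connected.
We use the following facts.
\begin{enumerate}[label=(\roman*)]
\item\label{f:mono} Preimages of connected sets under monotone maps are connected. A uniform limit of monotone maps onto a cube is monotone~\cite{Why}.
\item\label{f:uni} If a closed subset of a square separates two points, then one of its components does~\cite{Why}.
\item\label{f:leb} If no member of a finite open cover of a $q$-cube meets two opposite facets, then some point lies in $q+1$ members (Lebesgue; see~\cite{HW}).
\item\label{f:lll} If finitely many events have probability at most~$p$, each is independent of the family of all but at most~$d$ of the others, and $ep(d+1)\le1$, then with positive probability none occurs (Lov\'asz; see~\cite{AlS}).
\item\label{f:levy} If $(S_k)$ is adapted to a filtration $(\mathcal G_k)$, then infinitely many~$S_k$ occur almost surely on the event $\sum_k\mathbb P(S_k\mid\mathcal G_{k-1})=\infty$ (L\'evy; see~\cite{Wil}).
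\end{enumerate}
For the Brouwer degree and the fixed point index we refer to~\cite{GD}.
Let $I\subset\R^q$ be a cube and $g:I\to\R^q$ be continuous.
We call~$b$ an \emph{essential value} of~$g$ if $\deg(g,\Omega,b)$ is defined and nonzero for some open~$\Omega$ with $\overline\Omega\subset\inte I$.

\begin{lemma}\label{lem:hopf}
Let $q\ge2$ and $\delta>0$.
If $b$ is not an essential value of~$g$, then there is a continuous~$g'$ that omits~$b$, equals~$g$ where $|g-b|\ge\delta$, and satisfies $|g'-b|<\delta$ elsewhere.
If $g$ has no essential value, then it is a uniform limit of maps~$g^j$ with values in the $(q-1)$-skeleton of the grid of mesh~$1/j$.
\end{lemma}
\begin{proof}
Take a compact polyhedral $q$-manifold $M\subset\{|g-b|<\delta\}$ that is a neighborhood of $g^{-1}(b)$ in~$I$.
By Hopf's extension theorem, $(g-b)/|g-b|$ extends to~$M$ from the frontier of~$M$ in~$I$.
Indeed, the degree vanishes on the components inside $\inte I$, and there is no obstruction on those with a free piece of boundary in~$\partial I$.
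Extend $|g-b|$ with values in $(0,\delta)$ and multiply.
For the second statement, omit the centers of the grid cubes in this way and project radially.
\end{proof}

Finally, $\Gamma(\psi)$ is the set of pairs with $y=R_\psi(x,y)$, where
\[
R_\psi(x,y):=\big(\Pi_{K_\nu(x,y_{-\nu})}a_\nu(x,y)\big)_\nu
\]
is the \emph{reply map}.
Hence $\Gamma(\psi)$ is nonempty and compact, and~\eqref{eq:SLMFG} has a solution.
Convergence in~$\rho$ implies uniform convergence of the reply maps, so $\Gamma$ is upper semicontinuous.
If $y\in\inte Y$, then $(x,y)\in\Gamma(a)$ if and only if $a(x,y)=y$.

\section{Stability analysis for abstract economy problems}

In this section the leader's objective plays no role.
The first two subsections treat the exponents at which equilibria are almost surely stable, and the third treats the smaller positive exponents.

\subsection{A perturbation result}

We first show that one small perturbation can create a nonzero degree.
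The norm of the perturbation may be far smaller than that of the given map.

\begin{lemma}\label{lem:density}
Let $0<s<1$, and suppose that $q\le2$ or $s\ge1-1/q$.
Let $I$ be a $q$-cube and $g\in C^s(I,\R^q)$.
Then there are maps~$w$ with arbitrarily small $\|w\|_s$ such that $g+w$ has an essential value.
\end{lemma}
\begin{proof}
We may take $I=[0,1]^q$.
If $q=1$, a small linear~$w$ makes the values at the two endpoints different.

\medskip\noindent\emph{The case $q=2$.}
We may assume that $g$ is not constant and has no essential value, since otherwise $w=\eta\,\mathrm{id}$ or $w=0$ works.
Say $g_1(z)<g_1(z')$ for two interior points $z,z'$.
Let $c$ be an irrational number in a fixed compact subinterval of $(g_1(z),g_1(z'))$, and let~$g^j$ be as in Lemma~\ref{lem:hopf}.
For large~$j$, a component of $\{g^j_1=c\}$ separates~$z$ from~$z'$, by~\ref{f:uni}.
It misses two fixed balls about $z$ and~$z'$, so its diameter is bounded below.
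The map~$g^j$ is constant on it, because a vertical line with irrational abscissa meets the skeleton in a discrete set.
A Hausdorff limit gives a continuum~$L_c$, of diameter bounded below uniformly in~$c$, on which $g$ is constant and $g_1=c$.

Choose distinct~$c_i$ such that $L_{c_i}$ converges to a continuum~$L$, and distinct $p,p'\in L$.
Then $g(p)=g(p')$.
Put $w:=\eta(0,\ell)$, where $\ell$ is affine with $\ell(p)<0<\ell(p')$.
For large $i\ne i'$, consider a loop that runs very close to~$L_{c_i}$ from near~$p$ to near~$p'$, returns very close to~$L_{c_{i'}}$, and is closed by two short segments.
Let $b:=(\frac12(c_i+c_{i'}),g_2(p))$.
Under $g+w$, the two long arcs go to opposite sides of the vertical line through~$b$, and the two segments go to opposite sides of the horizontal line.
So the image winds once about~$b$.
The loop is contractible in~$I$, and Lemma~\ref{lem:hopf} shows that $b$ is essential.

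\medskip\noindent\emph{The case $q\ge3$.}
We proceed through three claims.

\smallskip
{\bfseries Claim 1:} After an arbitrarily small perturbation of~$g$ in~$C^s$, there is $c>0$ such that $\osc_Sg\ge c|S|^s$ for every segment $S\subset I$ of length $|S|\le1$.

We change only the first coordinate of~$g$.
Fix $\eta>0$, let $M$ be a large integer, and put $r_k:=M^{-k}$.
For $k\ge1$, let $u_k$ be $\eta r_k^s$ times the multilinear interpolation of numbers in $[0,1]$ placed at the vertices of the grid of mesh~$r_k$.
All partial sums of $\sum u_k$ have norm at most~$C\eta$, with $C$ independent of~$M$.
Hence the maps $g^k:=g_1+u_1+\dots+u_k$ have seminorms at most some~$L$ independent of~$M$.

Put $\kappa:=2^{-q-3}$.
Given $g^{k-1}$, choose the numbers defining~$u_k$ independently and uniformly.
Fix the reciprocal~$\theta$ of an integer, independent of~$M$, so small that moving the endpoints of a segment to nearest points of $\theta r_k\Z^q$ changes the oscillation of~$g^k$ by at most $\kappa\eta r_k^s/2$.
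Consider the finitely many segments so obtained from segments of length~$r_{k-1}$.
On each of them pick $J\ge M/C$ points that lie in pairwise disjoint closed grid cubes.
At each point, some vertex has interpolation weight at least~$2^{-q}$.
So the oscillation of~$g^k$ on the segment is below $2\kappa\eta r_k^s$ with probability at most $2^{1-J}$.
This event shares variables with at most $(CM/\theta)^{2q}$ others.
For large~$M$, by~\ref{f:lll}, we can choose~$u_k$ so that none of these events occurs.

For large~$M$ we also have $0\le\sum_{i>k}u_i\le\kappa\eta r_k^s/2$.
Thus the limit of~$g^k$ oscillates by at least $\kappa\eta r_k^s$ on every segment of length~$r_{k-1}$, which proves the claim.

\smallskip
From now on $g$ is as in Claim~1, and $N_r(Z)$ is the number of cubes of the grid of mesh~$r$ that meet~$Z$.

\smallskip
{\bfseries Claim 2:} There are $\gamma>0$ and $M>1$ with the following property.
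If $v$ is Lipschitz and $Z$ is a nondegenerate continuum in a fiber of $g+v$, then $N_r(Z)\ge c_Zr^{-1-\gamma}$ for $r=M^{-k}$ and all large~$k$, where $c_Z>0$.

Suppose that a segment of length~$t$ lies within distance~$\beta t$ of~$Z$, with $\beta\le1$.
Then $g$ oscillates on it by at most $2[g]_s(\beta t)^s+3\Lip(v)t$.
For a suitable~$\beta$ independent of~$v$, this contradicts Claim~1 once~$t$ is small.

Call a polygonal path an \emph{$r$-chain} if its vertices are in~$Z$ and its edges have length at most~$r$.
If an $(r/M)$-chain has length $t\in[r/2,r]$ and its chord has length at least $(1-\zeta)t$, then the chord lies within $C\sqrt\zeta\,t+r/M$ of~$Z$.
We fix $\zeta$ and~$M$, depending only on~$\beta$, so that this is impossible for small~$r$.

Fix $z\ne z'$ in~$Z$, and let $\ell(r)$ be the infimum of the lengths of $r$-chains from $z$ to~$z'$.
Cut an $(r/M)$-chain into pieces with lengths in $[r/2,r]$ and a last piece of length at most~$r$, and replace each piece by its chord.
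For small~$r$ this gives
\[
\ell(r)\le(1-\zeta)\ell(r/M)+r\le(1-\zeta/2)\ell(r/M).
\]
Hence $\ell(r)\ge c'r^{-\gamma}$ along $r=M^{-k}$, where $M^{-\gamma}=1-\zeta/2$.
In an $r$-chain with the fewest edges, nonconsecutive vertices are more than~$r$ apart.
So $\ell(r)\le CrN_r(Z)$, and the claim follows.

\smallskip
{\bfseries Claim 3:} There are arbitrarily small Lipschitz maps~$v$ such that no fiber of $g+v$ contains a continuum joining two opposite facets of~$I$.

Fix~$J$ with $\gamma J>q-1$, and disjoint closed nondegenerate intervals $T_1,\dots,T_J\subset(0,1)$.
Put $v(z):=\sum_{i=1}^qv_i(z_i)$, where $v_i$ equals $b_{ij}\in\R^q$ on~$T_j$ and is interpolated linearly.
Choose the~$b_{ij}$ independently and uniformly in a small ball.
Fix~$i$, condition on the maps~$v_{i'}$ with $i'\ne i$, and let $\tilde g$ be $g$ plus these maps.
Define
\[
\Phi:I^J\to\R^{q(J-1)},\qquad \Phi(z^1,\dots,z^J):=\big(\tilde g(z^j)-\tilde g(z^1)\big)_{j\ge2},
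\]
and let $Z^*$ be the fiber of~$\Phi$ over $(b_{i1}-b_{ij})_{j\ge2}$.
Since $sq\ge q-1$, the image of a cube of side~$r$ has measure at most $Cr^{(q-1)(J-1)}$.
Therefore $\mathbb E\,N_r(Z^*)\le Cr^{-(J+q-1)}$.
By Fatou's lemma, $\liminf r^{J+q-1}N_r(Z^*)<\infty$ almost surely along $r=M^{-k}$.

A continuum in a fiber of $g+v$ that joins the facets $z_i=0$ and $z_i=1$ has a nondegenerate subcontinuum~$Z_j$ in each slab $\{z_i\in T_j\}$.
Then $\prod_jZ_j\subset Z^*$, and Claim~2 gives $N_r(Z^*)\ge c''r^{-J(1+\gamma)}$ for large~$k$.
By the choice of~$J$, this has probability zero.
The claim is proved.

\smallskip
Suppose now that $g+v$, with $v$ as in Claim~3, has no essential value.
Approximate it by maps into $(q-1)$-skeleta, as in Lemma~\ref{lem:hopf}.
Each skeleton has arbitrarily fine open covers of multiplicity at most~$q$.
Apply~\ref{f:leb} to the components of their preimages.
We obtain paths that join opposite facets and on which the oscillation of $g+v$ tends to zero.
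A Hausdorff limit of these paths contradicts Claim~3.
\end{proof}

\subsection{A stability result}

Throughout this subsection we assume that
\begin{equation}\label{eq:range}
0<s<1,\qquad\text{and}\qquad n=2\quad\text{or}\quad s\ge1-1/n .
\end{equation}
For a face~$Y'$ of~$Y$, including $Y$ itself, let $T'$ be its direction space and $\Pr'$ the orthogonal projection onto~$T'$.
By~\eqref{eq:range}, Lemma~\ref{lem:density} applies in the dimension of every face that is not a vertex.
We first make that lemma uniform.

\begin{lemma}\label{lem:uniform}
Given $L,\eta>0$, there are $\delta>0$ and a nonempty finite set~$\cF$ of smooth periodic maps $w:\R^n\to\R^n$ with $\|w\|_s\le\eta$ that have the following property.
Let $Y'$ be a face of positive dimension, let $\xi\in\R^n$, and let $g:Y'\to T'$ satisfy $[g]_s\le L$ and $\min|g|\le\delta$.
Then there are $w\in\cF$ and a relatively open~$\Omega$ with $\overline\Omega\subset\ri Y'$ such that $h:=g+\Pr'w(\cdot+\xi)$ satisfies
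\[
|h|>\delta\ \text{ on }\partial\Omega,\qquad \deg(h,\Omega,0)\ne0 .
\]
\end{lemma}
\begin{proof}
Fix a cubic period lattice with mesh larger than $3\diam Y$.
Suppose first that $g$ has a zero.
Choose a cube in $\ri Y'$ on which $|g|$ is very small, and apply Lemma~\ref{lem:density} there.
The essential value obtained is also very small, so we may subtract it from the perturbation.
Extend the perturbation to~$\R^n$, cut it off, make it periodic, translate it and mollify it.
This gives a smooth periodic~$w$ with $\|w\|_s\le\eta$, and a set~$\Omega$, such that $\deg(h,\Omega,0)\ne0$.

The same $w$ and~$\Omega$ work, with a common positive lower bound for~$|h|$ on~$\partial\Omega$, for all pairs $(g,\xi)$ nearby in the uniform topology.
The pairs for which $[g]_s\le L$ and $g$ has a zero form a compact set, when $\xi$ is taken modulo the lattice.
Take a finite subcover for each face.
Finally, a map with $\min|g|\le\delta$ differs by a constant of norm at most~$\delta$ from a map with a zero, so every sufficiently small~$\delta$ works.
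\end{proof}

We now define the random perturbation.
For $j=1,2,\dots$, apply Lemma~\ref{lem:uniform} with $(L,\eta)=(j,1/j)$, and list the outcome~$|\cF|$ times in a row.
This gives a sequence $(L_k,\eta_k,\delta_k,\cF_k)$ with
\[
L_k\uparrow\infty,\qquad\eta_k\downarrow0,\qquad\textstyle\sum_k|\cF_k|^{-1}=\infty .
\]
Let the maps~$w_k$ be independent, with $w_k=0$ with probability~$1/2$ and $w_k$ uniform on~$\cF_k$ otherwise.
Put
\[
W:=\sum_ku_k,\qquad u_k(y):=r_k^s\,w_k(y/r_k),
\]
where the scales $r_k\in(0,1)$ are chosen as follows.
The H\"older quotient of~$u_k$ at distance~$t$ is at most
\[
\min\{\eta_k,\ 2(r_k/t)^s,\ \Lambda_k(t/r_k)^{1-s}\},\qquad\Lambda_k:=\max_{w\in\cF_k}\Lip(w).
\]
It can exceed $2^{-k}$ only for $t\in[r_k/M_k,M_kr_k]$, where $M_k$ does not depend on~$r_k$.
We let~$r_k$ decrease so fast that these intervals are disjoint and
\begin{equation}\label{eq:tail}
\textstyle\sum_{i>k}r_i^s\le\delta_kr_k^s .
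\end{equation}
Then every sum of terms~$u_i$ with indices $i\ge k$ has seminorm at most $\eta_k+2^{1-k}$.
So the series converges in $C^s(Y,\R^n)$, uniformly over all outcomes, and the law of~$W$ has compact support.
This law depends only on $Y$ and~$s$.

\begin{theorem}\label{thm:stability}
Assume~\eqref{eq:range}.
For every compact metric space~$X$, every $a\in E^s$ and every $t>0$, the target map $a+tW$ is almost surely stable.
\end{theorem}
\begin{proof}
Put $\tilde a:=a+tW$ and $g(x,y):=(a(x,y)-y)/t$.
For each face~$Y'$, let $h:=\Pr'(g+W)$ on $X\times Y'$.
A \emph{certificate} is a pair $(x,\Omega)$, where $\Omega$ is relatively open, $\overline\Omega\subset\ri Y'$ and $\deg(h(x,\cdot),\Omega,0)\ne0$.

\smallskip
{\bfseries Claim 1:} Almost surely, for each face of positive dimension, every neighborhood of every zero of~$h$ contains $\{x\}\times\overline\Omega$ for some certificate $(x,\Omega)$.

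By separability, it suffices to fix~$Y'$, an open $U\subset X\times Y'$ and a compact $D\subset U$, and to show that $U$ almost surely contains a certificate when $h$ has a zero in~$D$.
Let $h_k:=\Pr'(g+\sum_{i<k}u_i)$, and let $A_k$ be the event $\min_D|h_k|\le\delta_kr_k^s$.
This event depends only on $w_1,\dots,w_{k-1}$.

Let $k$ be so large that $L_k\ge\|g\|_{E^s}+2$ and that $r_k\diam Y$ is less than the distance from~$D$ to the complement of~$U$.
On~$A_k$, choose $(x,p)\in D$ with $|h_k(x,p)|\le\delta_kr_k^s$.
Apply Lemma~\ref{lem:uniform} to
\[
z\mapsto r_k^{-s}h_k\big(x,p+r_k(z-p)\big)\quad(z\in Y'),\qquad\xi:=p/r_k-p .
\]
We get $w_k^*\in\cF_k$, determined by $w_1,\dots,w_{k-1}$, with the following property.
If $w_k=w_k^*$, then $h_{k+1}(x,\cdot)$ has nonzero degree on a set~$\Omega$ with $\{x\}\times\overline\Omega\subset U$, and has norm larger than $\delta_kr_k^s$ on~$\partial\Omega$.
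By~\eqref{eq:tail}, $(x,\Omega)$ is then a certificate.
The event $S_k:=A_k\cap\{w_k=w_k^*\}$ has conditional probability at least $\mathbf 1_{A_k}/(2|\cF_k|)$ given $w_1,\dots,w_{k-1}$.

If $h$ has a zero in~$D$, then~\eqref{eq:tail} shows that $A_k$ holds for every~$k$ with $w_k=0$.
By independence, $\sum_k\mathbf 1_{\{w_k=0\}}|\cF_k|^{-1}=\infty$ almost surely.
So~\ref{f:levy} shows that, almost surely on the event that $h$ has a zero in~$D$, some~$S_k$ occurs.
This proves the claim.

\smallskip
{\bfseries Claim 2:} If the conclusion of Claim~1 holds, then $\tilde a$ is stable.

Let $(\bar x,\bar y)\in\Gamma(\tilde a)$, and let $Y'$ be the face on which $\langle\tilde a(\bar x,\bar y)-\bar y,\cdot\rangle$ is maximal over~$Y$.
Then $\bar y\in Y'$ and $h(\bar x,\bar y)=0$.
Nearby linear functionals attain their maximum over~$Y$ only on~$Y'$.
Hence the reply map $R=\Pi_Y\circ\tilde a$ takes values in~$Y'$ near $(\bar x,\bar y)$.
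If $Y'$ is a vertex, $R$ is locally constant and the fixed point~$\bar y$ has index~$1$.

Otherwise take a certificate $(x,\Omega)$ close to $(\bar x,\bar y)$.
On~$\overline\Omega$ we have $R(x,y)=\Pi_{Y'}(y+th(x,y))$.
Decreasing the factor~$t$ in this formula creates no fixed point on~$\partial\Omega$, and for a small factor the projection is not needed.
So the index of $R(x,\cdot)$ on~$\Omega$ is $\pm\deg(h(x,\cdot),\Omega,0)\ne0$.
Since $R$ takes values in~$Y'$, this is also its index on a thin open subset of~$Y$ whose trace on~$Y'$ is~$\Omega$.

In both cases, every reply map uniformly close to~$R$ has a fixed point near $(\bar x,\bar y)$.
Thus $\Gamma$ is lower semicontinuous at~$\tilde a$, and so it is continuous there.
\end{proof}

\subsection{An instability result}

Throughout this subsection $n\ge3$ and $0<s<\sigma<1-1/n$, and $\R^n$ carries the maximum norm.
Our goal is the following theorem, which shows that Lemma~\ref{lem:density} fails below the exponent $1-1/n$.

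\begin{theorem}\label{thm:instability}
There are a bounded map $f\in C^s(\R^n,\R^n)$ and $\theta>0$ such that, whenever $\|w\|_s\le\theta$,
\begin{enumerate}[label=\upshape(\alph*)]
\item $f+w$ has a zero in $[0,1]^n$,
\item $\deg(f+w,\Omega,0)=0$ for every bounded open~$\Omega$ with no zero on its boundary.
\end{enumerate}
\end{theorem}

The first ingredient is a monotone map of a cube under which each of several boundary discs covers a Cantor set.
Let $H:=[0,1]^n$, and let $B_t$ be the closed Euclidean ball of radius~$t$ about the origin of~$\R^{n-1}$.
Fix $2n$ disjoint round discs inside the bottom facet of~$H$.
We call them \emph{ports}, and parametrize them by similarities $e_i:B_3\to\partial H$.
Let $\tau:B_3\to B_3$ be the radial map with $|\tau(z)|=3\max\{|z|-2,0\}$.

\begin{definition}
Let $J\subset\{1,\dots,2n\}$.
A \emph{$J$-hub} is a Lipschitz monotone map $\kappa:H\to H$ that is the identity on~$\partial H$ outside the ports with index in~$J$, and satisfies $\kappa(e_i(z))=e_i(\tau(z))$ for $i\in J$ and $1\le|z|\le3$.
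Its \emph{port maps} are $\pi_i:=\kappa\circ e_i|_{B_1}$ for $i\in J$.
\end{definition}

Hubs can be \emph{grafted} into a polyhedral ball $D\subset\R^n$ as follows.
Let $S_\alpha H\subset\inte D$ be finitely many disjoint images of~$H$ under homotheties~$S_\alpha$.
Let $\kappa_\alpha$ be a $J_\alpha$-hub with port maps~$\pi_{\alpha,i}$.
A \emph{tube} for $(\alpha,i)$ is a bi-Lipschitz embedding $\Theta:B_3\times[0,1]\to D$ with $\Theta(z,1)=S_\alpha e_i(z)$.
We require that it meet the cubes only in this end, and that it meet~$\partial D$ exactly in its \emph{foot} $\Theta(B_3\times\{0\})$.
Given disjoint tubes for all $(\alpha,i)$ with $i\in J_\alpha$, define $\kappa:D\to D$ as $S_\alpha\kappa_\alpha S_\alpha^{-1}$ on $S_\alpha H$, by
\begin{equation}\label{eq:graft}
\kappa(\Theta(z,t)):=
\begin{cases}
S_\alpha\pi_{\alpha,i}(z)&\text{if }|z|\le1,\\
\Theta\big(\tau(z),\max\{t,2-|z|\}\big)&\text{if }1\le|z|\le3
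\end{cases}
\end{equation}
on the tubes, and as the identity elsewhere.

These formulas agree on the overlaps, so $\kappa$ is Lipschitz and onto.
It is also monotone.
The fiber over a point of $S_\alpha H$ is a fiber of the hub, together with arcs $\Theta(\{z\}\times[0,1])$ that end in it.
The fiber over $\Theta(0,t_0)$ with $t_0<1$ is the image of the connected set $\{1\le|z|\le2,\ \max\{t,2-|z|\}=t_0\}$.
All other fibers are points.

Disjoint tubes between prescribed flat discs are easy to find because $n\ge3$.
One erects short cones on the discs and joins their tips by polygonal arcs in general position.
One then thickens the arcs slightly.

Choose a large integer~$b$ and put $\lambda:=b^{-1/\sigma}$.
Since $\sigma<1-1/n$, we have
\begin{equation}\label{eq:packing}
b^n\lambda^{n-1}\to0\quad\text{as }b\to\infty .
\end{equation}
So we can fix~$b$ such that $\inte B_1$ contains $b^n$ disjoint closed balls of radius~$3\lambda$, and $(\frac12,1)$ contains $b$ disjoint closed intervals of length~$\lambda$.
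These intervals generate a self-similar Cantor set.
Its Cantor function is nondecreasing and $\sigma$-H\"older, and maps the Cantor set onto $[0,1]$.
Let $\cC\subset H$ be the $n$-th power of this set, and let $c:H\to H$ apply the Cantor function in each coordinate.
Thus $c$ is monotone and $c(\cC)=H$.

\begin{lemma}\label{lem:hub}
There are maps $\pi_1,\dots,\pi_{2n}:B_1\to H$ with $\cC\subset\pi_i(B_1)$ such that, for every~$J$, some $J$-hub has the port maps $(\pi_i)_{i\in J}$.
\end{lemma}
\begin{proof}
Let $S_\alpha$ be the $b^n$ homotheties of ratio~$\lambda$ that generate~$\cC$.
Let $V_i$ be the cylinder of height~$1/4$ over the $i$-th port, with coordinates $(z,t)\in B_3\times[0,1]$.
Define $\kappa^0_J$ by $(z,t)\mapsto((1-t)\tau(z)+tz,t)$ on~$V_i$ for $i\in J$, and as the identity elsewhere.
This is a $J$-hub, and it fixes the cubes $S_\alpha H$ pointwise.

Let $z_\alpha$ be the centers of the $b^n$ balls above.
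Choose disjoint tubes $\Theta_{\alpha,i}$ in~$H$ such that $\Theta_{\alpha,i}$ misses~$V_{i'}$ for $i'\ne i$, and
\[
\Theta_{\alpha,i}(z,0)=e_i(z_\alpha+\lambda O_{\alpha,i}z)
\]
with $O_{\alpha,i}$ orthogonal.
Given $\kappa^j_J$, graft a copy of it at each $S_\alpha H$, using the tubes with $i\in J$.
Follow the resulting map by~$\kappa^0_J$, and call the composite $\kappa^{j+1}_J$.
It is again a $J$-hub.
Its port maps satisfy
\begin{equation}\label{eq:port}
\pi_i^{j+1}(z_\alpha+\lambda O_{\alpha,i}z)=S_\alpha\pi_i^j(z)\qquad(|z|\le1),
\end{equation}
and elsewhere they are given by a formula independent of $j$ and~$J$.

By induction, the maps $\pi_i^j$ do not depend on~$J$ and are uniformly Lipschitz.
The maps $\kappa_J^j$ are then uniformly Lipschitz too.
Indeed, on $S_\alpha H$ the constant is that of the previous map, and elsewhere it is controlled by~\eqref{eq:graft}.
Moreover $\|\kappa_J^{j+1}-\kappa_J^j\|_\infty\le\lambda\|\kappa_J^j-\kappa_J^{j-1}\|_\infty$.
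By~\ref{f:mono}, the limit is a $J$-hub.
By~\eqref{eq:port}, the nonempty compact set $\pi_i(B_1)$ is mapped into itself by every~$S_\alpha$, so it contains~$\cC$.
\end{proof}

The second ingredient is one step of an iteration.
Below, $Q$ and~$Q'$ denote closed cubes of the unit grid of~$\R^n$.

\begin{lemma}\label{lem:step}
There is $C=C(n,\sigma)$ with the following property.
For every continuous $g:\R^n\to\R^n$ with $\osc_Qg\le1$ for all~$Q$, there is a continuous $\Psi:\R^n\to\R^n$ such that, with $D_Q:=\Psi(Q)$,
\begin{enumerate}[label=\upshape($\Psi$\arabic*),leftmargin=3em]
\item\label{P1} $|\Psi-g|\le C$ and $[\Psi|_Q]_\sigma\le C$,
\item\label{P2} $D_Q$ is a $C$-bi-Lipschitz image of~$Q$, and $\Psi:Q\to D_Q$ is monotone,
\item\label{P3} if $y\in Q$, $|v_0-g(y)|\le1$, $v\in D_Q$ and $0\le t<1$, then $(1-t)v_0+tv\in\inte D_Q$,
\item\label{P4} if $Q$ and $Q'$ share a facet, then $\Psi(Q\cap Q')\supset\inte D_Q\cap\inte D_{Q'}$.
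\end{enumerate}
\end{lemma}
\begin{proof}
Round the values of~$g$ at the integer points to integer vectors.
Interpolate them affinely on the standard triangulation of the grid to get~$\hat g$.
Then $|\hat g-g|\le2$ and $\Lip(\hat g)\le2n$.
Put
\[
G:=\hat g+A\varphi,\qquad\varphi_i(y):=1-2\,d(y_i,2\Z),\qquad A:=100n,
\]
and $D_Q:=G(Q)$.

\smallskip
{\bfseries Claim 1:} The map $G|_Q$ is a bi-Lipschitz embedding, and~\ref{P3} holds.

Use the coordinate $u=\varphi(y)\in[-1,1]^n$ on~$Q$, subtract the value of~$G$ at the center, and divide by~$A$.
Then $G$ becomes $u+\epsilon(u)$ with $\epsilon(0)=0$ and $\Lip(\epsilon)\le1/8$, and the points~$v_0$ in~\ref{P3} satisfy $|v_0|\le1/4$.
Extend~$\epsilon$ to~$\R^n$ with the same constant, so that $\mathrm{id}+\epsilon$ is a bi-Lipschitz homeomorphism.
Let $v=u+\epsilon(u)$ and $(1-t)v_0+tv=u'+\epsilon(u')$.
Since $|t\epsilon(u)-\epsilon(tu)|\le(1-t)/4$, we get
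\[
|u'-tu|\le\tfrac12(1-t)+\tfrac18|u'-tu| .
\]
Hence $|u'|<1$, and the claim follows.

\smallskip
Up to integer translations, there are finitely many possibilities for~$G$ on a cube and its neighbors.
Each~$D_Q$ is a union of simplices with integer vertices.
Take the hyperplanes spanned by the facets of all possible simplices, the coordinate hyperplanes, and all their integer translates.
They cut~$\R^n$ periodically into convex polytopes, which we call \emph{cells}, and every~$D_Q$ is a union of cells.
In the interior of each cell~$\Delta$, place a small cube $S_\Delta H$, periodically.

\smallskip
{\bfseries Claim 2:} There is a map $\Lambda:\R^n\to\R^n$ that commutes with integer translations and fixes the boundaries of the cells, such that $\Lambda:\Delta\to\Delta$ is $\sigma$-H\"older and monotone and $\Lambda(S_\Delta\cC)=\Delta$.

Let $\chi:H\to\Delta$ be the radial bi-Lipschitz homeomorphism that sends the center of~$H$ to the center of $S_\Delta H$.
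Identify $\Delta\setminus\inte S_\Delta H$ radially with $\partial H\times[0,1]$, with $t=0$ on the inner side.
Put $\Lambda:=\chi\circ c\circ S_\Delta^{-1}$ on $S_\Delta H$, and $\Lambda(y,t):=\chi((1-t)c(y)+ty)$ on the shell.
For $t>0$, the map $(1-t)c+t\,\mathrm{id}$ is a homeomorphism of~$\partial H$.
So each fiber is a box, possibly together with a curve that accumulates on it.
This proves the claim.
It follows that $\Lambda$ maps each~$D_Q$ monotonically onto itself.

\smallskip
Label each facet~$E$ of the grid by a number $i(E)\in\{1,\dots,2n\}$ that records its normal direction and the parity of its position.
The facets of one cube get different labels.
Let $E=Q\cap Q'$.
By~\ref{P3}, the open set $U_E:=\inte D_Q\cap\inte D_{Q'}$ is star-shaped, hence connected.
Also by~\ref{P3}, the sets $D_Q$ and~$D_{Q'}$ lie on the same side of each flat piece of~$G(E)$.

For each cell $\Delta\subset D_Q\cap D_{Q'}$, choose a tube with its foot inside a flat piece of~$G(E)$ that runs through~$U_E$ to the port $i(E)$ of $S_\Delta H$.
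We make this choice once for each of the finitely many labeled configurations, and translate it.
By general position, the tubes of one facet can be taken disjoint, and tubes with different labels can be taken disjoint together with all their integer translates.

Now graft into~$D_Q$, at each $S_\Delta H$ with $\Delta\subset D_Q$, the hub of Lemma~\ref{lem:hub} whose ports are those reached by the tubes of the facets of~$Q$.
Call the result $\kappa_Q$, and put
\[
\Psi:=\Lambda\circ\kappa_Q\circ G\quad\text{on }Q .
\]
On~$G(E)$, the map $\kappa_Q$ depends only on the tubes of~$E$ and on $\pi_{i(E)}$.
So $\kappa_Q=\kappa_{Q'}$ there, and $\Psi$ is continuous.
Properties~\ref{P1} and~\ref{P2} hold because the three factors are monotone, two of them are Lipschitz, and only finitely many maps occur up to translation.
Finally, $\kappa_Q(G(E))\supset S_\Delta\cC$ for every cell $\Delta\subset D_Q\cap D_{Q'}$.
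Thus $\Psi(E)$ contains all these cells, which gives~\ref{P4}.
\end{proof}

For $\delta>0$, we call a continuous $h:\R^n\to\R^n$ \emph{$\delta$-neutral} if $\deg(h,\Omega,0)=0$ for every bounded open~$\Omega$ with $|h|\ge\delta$ on~$\partial\Omega$.

\begin{lemma}\label{lem:neutral}
There is $C'=C'(n,\sigma)\ge1$ with the following property.
Let $g$ and~$\Psi$ be as in Lemma~\ref{lem:step}, let $\theta>0$, and let $w$ be continuous with $\osc_Qw\le\theta$ for all~$Q$.
If $g+w$ is $1$-neutral, then $\Psi+w$ is $C'\theta$-neutral.
\end{lemma}
\begin{proof}
Put $M_Q:=\{y\in Q\mid\Psi(y)\in-w(Q)\}$.
By~\ref{P2}, the set $D_Q\cap(-w(Q))$ lies in a connected subset of~$D_Q$ of diameter at most $C^2\theta$.
The preimage of that subset in~$Q$ is connected.
So $M_Q$ lies in a connected set on which $|\Psi+w|<C'\theta$, where $C':=C^2+2$.

Let $\Omega$ be bounded and open with $|\Psi+w|\ge C'\theta$ on~$\partial\Omega$.
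Each nonempty~$M_Q$ is either contained in~$\Omega$ or disjoint from~$\overline\Omega$.
We call~$Q$ \emph{inner} or \emph{outer} accordingly.
Consider the closed set
\[
Z:=\{y\mid -w(y)\text{ lies on the segment }[g(y),\Psi(y)]\}\cup\{y\mid|g(y)+w(y)|\le1\}.
\]
If $y\in Z\cap Q$, then by~\ref{P3} the point $-w(y)$ equals $\Psi(y)$ or lies in $\inte D_Q$.
In particular $M_Q\ne\emptyset$.
If $y$ also lies in a cube~$Q'$ that shares a facet with~$Q$, then $-w(y)\in\Psi(Q\cap Q')$ by~\ref{P4}, so $M_Q\cap M_{Q'}\ne\emptyset$.
Hence the cubes containing a given point of~$Z$ are all inner or all outer.

This splits~$Z$ into disjoint closed sets $Z_{\rm in}$ and $Z_{\rm out}$, and $Z_{\rm in}$ is compact.
Choose a bounded open $\Omega'\supset Z_{\rm in}$ whose closure misses $Z_{\rm out}$.
A zero of $\Psi+w$ in~$Q$ belongs to $Z\cap M_Q$, so it lies in~$\Omega$ if and only if it lies in~$\Omega'$.
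Since $\partial\Omega'$ misses~$Z$, excision and the linear homotopy give
\[
\deg(\Psi+w,\Omega,0)=\deg(\Psi+w,\Omega',0)=\deg(g+w,\Omega',0).
\]
The last degree is zero because $|g+w|>1$ on~$\partial\Omega'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instability}]
Choose the reciprocal $\mu<1$ of an integer with $C\mu^\sigma\le\mu^s$, and put $r_k:=\mu^k$ and $\theta:=\mu^s/C'$.
Start with $f_0:=0$.
Suppose that $f_k$ oscillates by at most~$r_k^s$ on the cubes of the grid of mesh~$r_k$.
Apply Lemma~\ref{lem:step} to $g:=r_k^{-s}f_k(r_k\,\cdot)$, and put $f_{k+1}:=r_k^s\Psi(\cdot/r_k)$.
By~\ref{P1}, $f_{k+1}$ oscillates by at most $C\mu^\sigma r_k^s\le r_{k+1}^s$ on the cubes of the next grid, and $|f_{k+1}-f_k|\le Cr_k^s$.
So $f_k$ converges uniformly to a bounded map~$f$ whose oscillation on cubes of side~$r_k$ is $O(r_k^s)$.
Thus $f\in C^s$.

Let $\|w\|_s\le\theta$.
The map $f_0+w$ is $1$-neutral because $|w|<1$.
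The rescaled maps $r_k^{-s}w(r_k\,\cdot)$ oscillate by at most~$\theta$ on unit cubes.
By Lemma~\ref{lem:neutral} and induction, $f_k+w$ is $r_k^s$-neutral for every~$k$.
Letting $k\to\infty$ gives~(b).

For~(a),~\ref{P3} shows that if $|f_k(y)+w(y)|\le r_k^s$, then any grid cube of side~$r_k$ containing~$y$ contains a point~$y'$ with $f_{k+1}(y')=-w(y)$.
Then $|f_{k+1}(y')+w(y')|\le\theta r_k^s\le r_{k+1}^s$.
Starting in $[0,1]^n$ and using nested cubes, we obtain a zero of $f+w$ in the limit.
\end{proof}

\section{A stability result for SLMFG with direct preference maps}

We now return to the leader's problem~\eqref{eq:SLMFG}.
The next lemma records what stability means for her.

\begin{lemma}\label{lem:value}
A target map~$a$ is stable if and only if $\val(\cdot,F)$ is $\rho$-continuous at~$a$ for every continuous~$F$.
In that case, if $\rho(\psi^j,a)\to0$, then every cluster point of a sequence of solutions of~\eqref{eq:SLMFG} for~$\psi^j$ is a solution for~$a$.
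The stable target maps form a $G_\delta$ subset of each~$E^s$.
\end{lemma}
\begin{proof}
Hausdorff convergence of the feasible sets gives the convergence of the values and the statement on solutions.
Conversely, if a point $p\in\Gamma(a)$ is not approached by $\Gamma(\psi^j)$, then the values for $F=d(\cdot,p)$ do not converge to $\val(a,F)=0$.
Finally, the continuity points of a map between metric spaces form a $G_\delta$ set.
\end{proof}

\begin{theorem}\label{thm:main}
Let $X$ be a nonempty compact metric space, and let the followers' action sets be polytopes of total dimension $n\ge2$.
\begin{enumerate}[label=\upshape(\alph*)]
\item Suppose that $0<s<1$, and that $n=2$ or $s\ge1-1/n$.
Then the stable target maps are prevalent in~$E^s$.
\item Suppose that $n\ge3$, $0<s<1-1/n$, and $X$ has an isolated point.
Then there are a continuous~$F$ and a nonempty open set of $a\in E^s$ for which
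\begin{equation}\label{eq:jump}
\val(a,F)=0,\quad\text{while}\quad\val(a',F)=1\ \text{ for some $a'\in E^0$ arbitrarily $\rho$-close to $a$.}
\end{equation}
\item For every Borel probability measure~$\mathbb P$ on~$E^0$ and every $\varepsilon>0$, there are $a^0\in E^0$ and a continuous~$F$ such that~\eqref{eq:jump} holds at $a=a^0+w$ for all~$w$ in a set of probability at least $1-\varepsilon$.
\end{enumerate}
Consequently, for $0\le s<1$, stability is prevalent in~$E^s$ for every~$X$ if and only if either $n=2$ and $s>0$, or $n\ge3$ and $s\ge1-1/n$.
\end{theorem}
\begin{proof}
Part~(a) is Theorem~\ref{thm:stability}.

\smallskip
For~(b), let $x_0$ be an isolated point of~$X$, and choose cubes $I_0\subset\inte I_1$ with $I_1\subset\inte Y$.
Precompose the map~$f$ of Theorem~\ref{thm:instability} with an affine bijection that takes~$I_0$ onto $[0,1]^n$, and put $a^0(x,y):=y+f(y)$.
Let $a$ be close to~$a^0$ in~$E^s$.
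Then $(a-a^0)(x_0,\cdot)$ extends to~$\R^n$ with a small norm.
So $y\mapsto a(x_0,y)-y$ has a zero in~$I_0$, and $0$ is not an essential value of this map on~$I_1$.
By Lemma~\ref{lem:hopf} and Tietze's theorem, arbitrarily small uniform perturbations of~$a$ remove all equilibria from $\{x_0\}\times I_1$.
Take $F$ with values in $[0,1]$, equal to~$0$ on $\{x_0\}\times I_0$ and to~$1$ outside $\{x_0\}\times I_1$.

\smallskip
For~(c), note that $E^0$ is separable.
So there is a compact $\cW\subset E^0$ with $\mathbb P(\cW)>1-\varepsilon/3$.
Choose a cube $C_\emptyset\subset\R^n$ so large that it fills a fraction at least $1-\varepsilon/3$ of its closed neighborhood~$C^+$ of radius $\max_\cW\|w\|_\infty$.
Construct closed cubes~$C_\alpha$, indexed by finite words on $2^n$ letters, whose children are disjoint and lie in the interior of their parent.
We arrange that they shrink to a Cantor set of measure at least $(1-\varepsilon/3)|C_\emptyset|$.

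Let $c_\alpha$ be a vertex of~$C_\alpha$.
Since $n\ge2$, for $\alpha\ne\emptyset$ there is a path~$\gamma_\alpha$ from the marked vertex of the parent to~$c_\alpha$ that stays in the parent and avoids the interiors of all its children.
Let $d_k>0$ be a lower bound, among cubes of levels $1,\dots,k+2$, for the distance between two siblings and for the distance from a cube to the boundary of its parent.

In $X\times Y$, choose concentric open balls $V'_\alpha\subset V_\alpha$ with radii $t_k$ and $2t_k$, where $k$ is the length of~$\alpha$.
We require that $V_\emptyset\subset X\times\inte Y$, and that the children of~$V_\alpha$ have disjoint closures inside~$V'_\alpha$.
By equicontinuity, we can let $t_k\to0$ so fast that
\begin{equation}\label{eq:osc}
\osc_{V_\alpha}w<d_k/2\qquad\text{for all }w\in\cW .
\end{equation}
Let $f$ equal $c_\emptyset$ outside the children of~$V_\emptyset$.
For $\alpha\ne\emptyset$, let $f$ follow~$\gamma_\alpha$ inward across $V_\alpha\setminus V'_\alpha$, as a function of the distance to the center, and let $f=c_\alpha$ on the part of~$V'_\alpha$ outside the children.
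Then $f$ extends continuously to the Cantor set~$Z$ determined by the balls.

\smallskip
{\bfseries Claim 1:} If $w\in\cW$ and $b\in(f+w)(Z)$, then $f+w$ can be uniformly approximated by maps that omit~$b$ on~$V_\emptyset$.

Let $b=(f+w)(p)$ with $p\in Z$, and let $p'\in V_\emptyset\setminus\{p\}$.
Let $\alpha$ be the longest word with $p,p'\in V_\alpha$, of length~$k$, and let $V_\beta$ be the child that contains~$p$.
Then $f(p)$ lies in a child of~$C_\beta$, whereas $f(p')\notin\inte C_\beta$.
So $|f(p)-f(p')|\ge d_k$, and $(f+w)(p')\ne b$ by~\eqref{eq:osc}.

Now take any~$\alpha$ with $p\in V_\alpha$, and replace~$f$ on~$V'_\alpha$ by the constant~$c_\alpha$.
The new map is continuous and differs from~$f$ by at most $\diam C_\alpha$.
Since $|c_\alpha-f(p)|\ge d_k$, where $k$ is again the length of~$\alpha$, its sum with~$w$ omits~$b$ on~$V'_\alpha$ too.

\smallskip
{\bfseries Claim 2:} There is $b$ with $\mathbb P\{w\in\cW\mid b\in(f+w)(Z)\}\ge1-\varepsilon$.

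Fix $w\in\cW$, and translate each~$C_\alpha$ by the value of~$w$ at the center of~$V_\alpha$.
By~\eqref{eq:osc}, the translated cubes are still nested, and those of one level are still disjoint.
They shrink to $(f+w)(Z)$.
This set therefore lies in~$C^+$ and has measure at least $(1-\varepsilon/3)^2|C^+|$.
The claim follows by Fubini's theorem.

\smallskip
Put $a^0(x,y):=y+f(x,y)-b$, and take $F$ with values in $[0,1]$, equal to~$0$ on~$V'_\emptyset$ and to~$1$ outside~$V_\emptyset$.
The two claims give~(c).
\end{proof}

Since $E^s$ is dense in~$E^0$, Theorem~\ref{thm:stability} with $s$ close to~$1$ shows that the stable target maps are dense in~$E^0$.
Together with Lemma~\ref{lem:value} and Theorem~\ref{thm:main}, this separates the two notions of genericity.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, the stable target maps are residual in~$E^0$ but not prevalent.
If $X$ has an isolated point, in particular for an abstract economy without a leader, and if $0\le s<1$, then they are prevalent in~$E^s$ exactly when~\eqref{eq:range} holds.
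\end{corollary}

Two limits of these results should be kept in mind.
First, part~(b) uses the isolated point.
When $X$ is connected, the leader may be able to recover a lost equilibrium by changing her action slightly, and we do not determine whether this restores almost sure stability below $1-1/n$ for a given connected~$X$.
Second, both the random perturbation and the counterexamples let a follower's target depend on that follower's own action.
They are therefore results about direct preference maps, and we make no claim for the subclass of games given by criterion functions.

\begin{thebibliography}{99}\small
\bibitem{AB} M.~Aizenman and A.~Burchard. H\"older regularity and dimension bounds for random curves. \emph{Duke Math. J.} 99 (1999), 419--453.
\bibitem{AlS} N.~Alon and J.~H. Spencer. \emph{The Probabilistic Method}. Wiley, 4th edition, 2016.
\bibitem{AZ} R.~M. Anderson and W.~R. Zame. Genericity with infinitely many parameters. \emph{Adv. Theor. Econ.} 1 (2001), Article~1.
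\bibitem{ABPR} T.~Antunovi\'c, K.~Burdzy, Y.~Peres and J.~Ruscher. Isolated zeros for Brownian motion with variable drift. \emph{Electron. J. Probab.} 16 (2011), 1793--1814.
\bibitem{AS} D.~Aussel and A.~Svensson. A short state of the art on multi-leader-follower games. In \emph{Bilevel Optimization: Advances and Next Challenges}, Springer, 2020, 53--76.
\bibitem{BDE} R.~Balka, U.~B. Darji and M.~Elekes. Hausdorff and packing dimension of fibers and graphs of prevalent continuous maps. \emph{Adv. Math.} 293 (2016), 221--274.
\bibitem{BJ} C.~J. Bishop and P.~W. Jones. Wiggly sets and limit sets. \emph{Ark. Mat.} 35 (1997), 201--224.
\bibitem{CN} O.~Carbonell-Nicolau. Essential equilibria in normal-form games. \emph{J. Econom. Theory} 145 (2010), 421--431.
\bibitem{Chr} J.~P.~R. Christensen. On sets of Haar measure zero in abelian Polish groups. \emph{Israel J. Math.} 13 (1972), 255--260.
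\bibitem{CKC} Y.~Chummongkhon, P.~Kumam and P.~Chaipunya. An existence theorem for single leader multi-follower games with direct preference maps. arXiv preprint, 2025.
\bibitem{DKC} U.~Deepan, P.~Kumam and P.~Chaipunya. Stability of ideal Nash equilibrium points in generalized multi-criteria games, interval-valued games, and existence in single-leader--multi-follower problems. arXiv:2610.41439, 2026.
\bibitem{Fort} M.~K. Fort, Jr. Essential and non essential fixed points. \emph{Amer. J. Math.} 72 (1950), 315--322.
\bibitem{GD} A.~Granas and J.~Dugundji. \emph{Fixed Point Theory}. Springer, 2003.
\bibitem{HSY} B.~R. Hunt, T.~Sauer and J.~A. Yorke. Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.} 27 (1992), 217--238.
\bibitem{HW} W.~Hurewicz and H.~Wallman. \emph{Dimension Theory}. Princeton University Press, 1941.
\bibitem{JHHZ} X.~Jiang, C.~He, M.~Hong and S.~Zhang. On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409, 2026.
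\bibitem{Kau} R.~Kaufman. A singular map of a cube onto a square. \emph{J. Differential Geom.} 14 (1979), 593--594.
\bibitem{KB} A.~N. Kolmogorov and Ya.~M. Barzdin. On the realization of networks in three-dimensional space. \emph{Problemy Kibernetiki} 19 (1967), 261--268.
\bibitem{SS} W.~Shafer and H.~Sonnenschein. Equilibrium in abstract economies without ordered preferences. \emph{J. Math. Econom.} 2 (1975), 345--348.
\bibitem{Wal} J.~J. Walsh. Monotone and open mappings on manifolds.~I. \emph{Trans. Amer. Math. Soc.} 209 (1975), 419--432.
\bibitem{Why} G.~T. Whyburn. \emph{Analytic Topology}. American Mathematical Society, 1942.
\bibitem{Wil} D.~Williams. \emph{Probability with Martingales}. Cambridge University Press, 1991.
\bibitem{WJ} W.-T. Wu and J.-H. Jiang. Essential equilibrium points of $n$-person non-cooperative games. \emph{Sci. Sinica} 11 (1962), 1307--1322.
\bibitem{Yu} J.~Yu. Essential equilibria of $n$-person noncooperative games. \emph{J. Math. Econom.} 31 (1999), 361--372.
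\end{thebibliography}

\end{document}
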